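\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\Fi}{\mathcal{F}}
\newcommand{\Llin}{L^{\mathrm{lin}}}

\title{Deterministic limit of the learning rate matrix:\\ Lyapunov exponents and the dimension of hyperbolic attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information can keep flowing between the variables of a Langevin system as the noise is switched off. We study this limit of the learning rate matrix for smooth, confining forces and non-degenerate noise. First, with no assumption on the attractor, we prove that the linear-noise approximation gives the correct limit if and only if the limiting measure has no positive Lyapunov exponent. For multipartite noise, the corrections to the learning rates are non-negative and add up to the sum of the positive exponents. Second, we compute the correction when the steady state concentrates on a uniformly hyperbolic chaotic attractor. The limit interpolates between two matrices built from the linearized flow, and the weight is the fractional part of the Kaplan--Yorke dimension. With one contracting direction, and hence in three dimensions, this holds in the logarithmic mean over the noise strength. It then also holds as an ordinary limit, provided that the moduli of the stable Floquet multipliers are not all integer powers of one number. With several contracting directions it holds in the logarithmic mean, provided that the information dimension equals the Kaplan--Yorke dimension and the Lyapunov exponent at that dimension is simple.

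\medskip\noindent
\textbf{Keywords:} stochastic thermodynamics, information flow, weak noise, strange attractors
\end{abstract}

\section{Introduction}

When two fluctuating systems are coupled, the second law for either of them contains a term that accounts for their correlations \cite{Parrondo,Allahverdyan,HE}. This term is the information flow, or learning rate. It limits the heat that an autonomous Maxwell's demon can extract, and it measures the performance of biochemical sensors \cite{Barato}.

Matsumoto, Sasa and Dechant \cite{MSD} asked which geometric invariants lie behind this coordinate-dependent quantity. For a steady state with density $p$ and local mean velocity $\nu$, they introduced the learning rate matrix
\begin{equation}\label{defL}
L_{ij}=\langle \nu_i\,\partial_j\ln p\rangle ,
\end{equation}
whose diagonal entries $l^i=L_{ii}$ are the learning rates. They related it to dissipation through the Fisher information matrix $\mathcal I=\langle\nabla\ln p\,\nabla\ln p^{\top}\rangle$, and evaluated both matrices for linear forces. For nonlinear forces the density is rarely known, and it is natural to turn to the macroscopic regime, where the noise strength $\e$ is small \cite{FE}. Matsumoto and Sasa \cite{MS} found that the learning rate of the Brusselator has a nonzero limit as $\e\to0$. They computed it at the stable fixed point and, perturbatively, near the Hopf bifurcation, and suggested that such limits quantify information flow in deterministic dynamics. To our knowledge, the limit has not been determined for any chaotic attractor. The difficulty is that $L$ depends on the gradient of $p$ at the scale $\sqrt\e$, where the sheets of a fractal overlap. The known identity between Fisher information and phase-space contraction \cite{FR,BBP} amounts to $\tr L=0$ and does not determine the individual learning rates.

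This paper gives two results on the limit. The first holds for every attractor. Let $\Llin$ be the matrix predicted by Gaussian fluctuations around single trajectories, and let $h$ be the sum of the positive Lyapunov exponents. Then $L\to\Llin$ if and only if $h=0$, and in general the correction has a definite sign and trace $h$ (Theorem~\ref{th1}). The second and main result concerns uniformly hyperbolic chaotic attractors. Write the Kaplan--Yorke dimension \cite{FKYY} as $j+\delta$, with $j$ an integer and $0\le\delta<1$. Let $L^{(k)}$ be the Gaussian prediction when the density is taken to be flat along the $k$ leading Lyapunov directions. Then
\begin{equation}\label{intro}
L\longrightarrow(1-\delta)L^{(j)}+\delta L^{(j+1)} .
\end{equation}
For one contracting direction we prove \eqref{intro} in the logarithmic mean over $\e$, and as an ordinary limit under a non-lattice condition on the periodic orbits (Theorem~\ref{th2}). For several contracting directions we prove it in the logarithmic mean, assuming that the information dimension is $j+\delta$ and that the $(j+1)$th exponent is simple (Theorem~\ref{th3}). In these cases the fine structure of the attractor enters only through one invariant, its dimension, and the conservation law $\tr L=0$ turns into the Kaplan--Yorke formula.

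The proofs draw on several earlier ideas. Riccati equations are known to give the sums of the positive and of the negative Lyapunov exponents; see \cite{ST,Ric} for recent accounts. Sums of local Gaussians were used to approximate noisy chaotic steady states in \cite{HLC}, and weak convergence of these states on hyperbolic attractors is due to Kifer \cite{Kifer}. The scalar Fisher information of a smoothed measure is related to its dimension in \cite{GS,WV}. Magnification of a fractal was treated as an ergodic flow by Bedford and Fisher \cite{BF}. The Kaplan--Yorke value is an upper bound on the dimension \cite{Led}, which is attained on surfaces \cite{Young}. Our proof of Theorem~\ref{th3} analyzes the case of equality in a Fisher-information form of that bound.

Section~2 fixes the setting and defines the limiting matrices. Section~3 treats arbitrary attractors, and Section~4 treats hyperbolic ones. Section~5 applies the results to an oscillator and to a sensor of a chaotic signal. The technical estimates are proved in the appendices.

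\section{Setup and definition of the limiting matrices}

\subsection{Overdamped Langevin equation with weak noise}

For $0<\e\le1$, consider the It\^o equation
\begin{equation}\label{sde}
dx=F(x)\,dt+\sqrt{2\e D(x)}\,d\mathcal W ,\qquad x\in\R^N ,
\end{equation}
where $\mathcal W$ is a standard Brownian motion. Throughout the paper we make the following assumption.

\medskip\noindent
\textbf{(A)} The force $F$ is smooth, it and each of its derivatives grow at most polynomially, and $x\cdot F(x)\le C-c|x|^2$. The symmetric matrix $D$ is smooth, uniformly positive definite, and bounded together with each of its derivatives.
\medskip

Here and below, $C$ and $c$ are positive constants independent of $\e$. The Lorenz equations, for instance, satisfy (A) after a shift of the origin. Under (A) there is a unique stationary density $p$. It is smooth and positive, and each of its moments is bounded uniformly in $\e$ \cite{Khas}. Every weak limit $\mu$ of $p$ as $\e\to0$ is an invariant probability measure of the deterministic flow $\phi_t$, supported on its compact global attractor \cite{Kifer}. We write $\langle f\rangle=\int fp\,dx$, $\mu(f)=\int f\,d\mu$, $(\nabla F)_{ij}=\partial_jF_i$ and $M_t=\nabla\phi_t$.

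\subsection{Learning rate matrix and Fisher information}

The local mean velocity is $\nu=F-\e\nabla\cdot D-\e D\nabla\ln p$, and $\nabla\cdot(\nu p)=0$. Put $s=\sqrt\e\,\nabla\ln p$, so that $\e\mathcal I=\langle ss^\top\rangle$. Integrating \eqref{defL} by parts gives
\begin{equation}\label{LF}
L=-\langle\nabla F\rangle-\langle Dss^\top\rangle+O(\e),\qquad \tr L=0 .
\end{equation}
If $p\to\mu$, the first term converges to $-\mu(\nabla F)$. The problem is the second term.

For a positive density $\rho$, let $\Fi[\rho]=\e\nabla\rho\,\nabla\rho^\top/\rho$. Thus $\Fi[p]=ss^\top p$. Let $g_A$ be the centered Gaussian density with covariance $A$. For a compactly supported measure $\rho$ and a continuous field $\Xi$ of positive definite matrices, define the mixture
\begin{equation}
(\rho*\Xi)(x)=\int g_{\e\Xi(y)}(x-y)\,\rho(dy).
\end{equation}
The Cauchy--Schwarz inequality gives the matrix inequality
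\begin{equation}\label{convex}
\Fi[\rho*\Xi](x)\le\int\Fi[g_{\e\Xi(y)}](x-y)\,\rho(dy),\qquad\text{where}\quad\int\Fi[g_{\e A}]\,dx=A^{-1}.
\end{equation}

\subsection{Linear-noise covariance and Lyapunov exponents}

To first order, the noise accumulated during a time $T$ along the trajectory ending at $x$ has covariance $\e\Xi_T(x)$, where
\begin{equation}
\Xi_T(x)=2\int_0^T\big(M_tDM_t^\top\big)(\phi_{-t}x)\,dt .
\end{equation}
This matrix increases with $T$. Hence $Q=\lim_{T\to\infty}\Xi_T^{-1}$ exists and is bounded on the global attractor. We define the linear-noise approximation of the learning rate matrix by
\begin{equation}
\Llin=-\mu(\nabla F+DQ).
\end{equation}
Let $\lambda_1\ge\dots\ge\lambda_N$ be the Lyapunov exponents, which exist $\mu$-almost everywhere \cite{BP}, and put $h=\mu\big(\sum_i\max(\lambda_i,0)\big)$.

Suppose that $\mu$ is ergodic, and that $\lambda_k>\lambda_{k+1}$ or $k=N$. Let $V_k(x)$ be the sum of the Oseledets spaces of $\lambda_1,\dots,\lambda_k$. We remove these directions from $Q$ by setting
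\begin{equation}\label{Qk}
e^\top Q_{k,T}\,e=\min_{e'\in V_k}(e-e')^\top\Xi_T^{-1}(e-e'),\qquad Q_k=\lim_{T\to\infty}Q_{k,T},
\end{equation}
and we define
\begin{equation}
L^{(k)}=-\mu(\nabla F+DQ_k).
\end{equation}
Note that $0\le Q_k\le Q$ and $Q_N=0$. Under any smooth change of variables, $Q$ and $Q_k$ transform as quadratic forms on tangent vectors. In Appendix~\ref{appB} we show that
\begin{equation}\label{traces}
\tr\Llin=-h,\qquad \tr L^{(k)}=-(\lambda_1+\dots+\lambda_k)\quad\text{if $\lambda_{k+1}<0$ or $k=N$}.
\end{equation}
In particular, $Q_k=Q$ almost everywhere when $k$ is the number of non-negative exponents.

\section{Learning rates and positive Lyapunov exponents}

The first result requires no hyperbolicity and no ergodicity.

\begin{theorem}\label{th1}
Assume \emph{(A)}, and let $\e\to0$ along a sequence for which $p\to\mu$ weakly. Then $L$ is bounded, and each of its limit points has the form
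\begin{equation}
\Llin+\mu(D\Delta),\qquad 0\le \Delta\le Q,\qquad \mu(\tr D\Delta)=h,
\end{equation}
for a measurable field $\Delta$ of symmetric matrices. Consequently $L\to\Llin$ if and only if $h=0$, and in that case $\e\mathcal I\to\mu(Q)$. If $D$ is diagonal, each limit point of the learning rates satisfies
\begin{equation}
l^i=\Llin_{ii}+h_i,\qquad h_i\ge0,\qquad \sum_ih_i=h .
\end{equation}
\end{theorem}

The case $h=0$ includes stable fixed points, stable limit cycles and attracting quasi-periodic tori, also at bifurcation points. If $\mu$ is a Sinai--Ruelle--Bowen (SRB) measure, then $h$ is the Kolmogorov--Sinai entropy \cite{BP}, and the theorem says that this entropy is shared among the learning rates.

Call a family of positive densities $\rho$ of bounded mass \emph{regular} if
\begin{equation}\label{regular}
\e^2\int|\nabla\rho|^4\rho^{-3}\,dx\le C\qquad\text{and}\qquad \e\|\nabla^2\rho\|_1\le C .
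\end{equation}
The following lemma is proved in Appendix~\ref{appA}.

\begin{lemma}\label{lem1}
Assume \emph{(A)}.
\begin{enumerate}
\item[(a)] The densities $p$ are regular. Mixtures $\rho*\Xi$ are regular, with a constant that depends only on the mass of $\rho$ and a lower bound for $\Xi$.
\item[(b)] For regular $\rho$ and $\rho'$ we have $\|\Fi[\rho]-\Fi[\rho']\|_1\le C\|\rho-\rho'\|_1^{1/4}$, where $C$ depends only on the regularity constants.
\item[(c)] Fix $T\ge1$ and a smooth compactly supported function $0\le\chi\le1$ with $\langle\chi\rangle\to1$. Then $\|p-(\phi_{T*}(\chi p))*\Xi_T\|_1\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th1}]
Since $\langle|s|^4\rangle\le C$, the matrix-valued measures $\Fi[p]\,dx$ are bounded and tight. Pass to a subsequence along which they converge weakly to $m\ge0$. Take $\chi=1$ near the global attractor and put $\rho=\phi_{T*}(\chi p)$, so that $\rho\to\mu$. By Lemma~\ref{lem1}, $\Fi[\rho*\Xi_T]\,dx$ also converges to $m$. The right-hand side of \eqref{convex} converges weakly to $\Xi_T^{-1}\mu$. Hence $m\le\Xi_T^{-1}\mu$ for every $T\ge 1$, and so $m=(Q-\Delta)\mu$ with $0\le\Delta\le Q$.

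By \eqref{LF}, $L\to\Llin+\mu(D\Delta)$. Taking traces and using \eqref{traces} gives $\mu(\tr D\Delta)=h$. If $h=0$, this forces $\Delta=0$. If $h>0$, the traces of $L$ and $\Llin$ differ by $h$. For diagonal $D$, put $h_i=\mu(D_{ii}\Delta_{ii})$.
\end{proof}

\section{Learning rates and fractal dimension}

We now determine the correction left open by Theorem~\ref{th1}.

\subsection{Limit on a hyperbolic attractor}

\noindent
\textbf{(H)} The flow has a compact, topologically transitive attractor $\Lambda$ that contains no fixed point and is not a single periodic orbit. On $\Lambda$ there is an invariant splitting $E^u\oplus\R F\oplus E^s$, with $E^u$ uniformly expanded and $E^s$ uniformly contracted. As $\e\to0$, $p$ converges weakly to the SRB measure $\mu$ of $\Lambda$.
\medskip

By Kifer's theorem \cite{Kifer}, the last condition holds whenever the steady state concentrates on $\Lambda$. Physical models with such attractors are described in \cite{Kuz}.

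We use the following standard facts \cite{BR,PS}. The measure $\mu$ is ergodic. The bundle $E^{cu}=E^u\oplus\R F$ is H\"older continuous and tangent to uniformly $C^2$ leaves contained in $\Lambda$. Locally, $\mu$ is a mixture of measures on these leaves whose densities have uniformly H\"older logarithms. Moreover $\sum_i\lambda_i<0$. Otherwise $\mu$ would satisfy Pesin's formula for the reversed flow too, and $\Lambda$ would be both an attractor and a repeller \cite{BR}, which is impossible in $\R^N$.

Let $j<N$ be the largest index with $\lambda_1+\dots+\lambda_j\ge0$. The Kaplan--Yorke dimension is $j+\delta$, where
\begin{equation}\label{KY}
\lambda_1+\dots+\lambda_j+\delta\lambda_{j+1}=0 .
\end{equation}
We write $\e=e^{-2r}$. The \emph{logarithmic means} of a quantity $X$ depending on $\e$ are $R^{-1}\int_0^RX\,dr$, and convergence in the logarithmic mean refers to $R\to\infty$. Let $H_r(\mu)$ be the entropy of $\mu$ on a grid of cubes of side $e^{-r}$. The information dimension of $\mu$ is $\lim_{r\to\infty}H_r(\mu)/r$.

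\begin{theorem}\label{th2}
Assume \emph{(A)} and \emph{(H)}, and let $\dim E^s=1$, as is always the case for $N=3$. Then $j=N-1$, $\delta=h/|\lambda_N|$, and
\begin{equation}\label{main2}
L\to-\mu(\nabla F)-(1-\delta)\,\mu(DQ),\qquad \e\mathcal I\to(1-\delta)\,\mu(Q)
\end{equation}
in the logarithmic mean. Let $m_\gamma$ denote the stable Floquet multiplier of a periodic orbit $\gamma\subset\Lambda$. If no lattice $c\mathbb Z$ contains all the numbers $\ln|m_\gamma|$, then \eqref{main2} holds as an ordinary limit $\e\to0$.
\end{theorem}

The non-lattice condition holds as soon as two of these numbers have an irrational ratio. The learning capacity of \cite{MSD}, which is the largest eigenvalue of $(L+L^\top)/2$, then converges as well.

\begin{theorem}\label{th3}
Assume \emph{(A)} and \emph{(H)}. Suppose that $\lambda_{j+1}$ is a simple exponent and that the information dimension of $\mu$ equals $j+\delta$. Then, in the logarithmic mean,
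\begin{equation}\label{main3}
L\to(1-\delta)L^{(j)}+\delta L^{(j+1)},\qquad \e\mathcal I\to\mu\big((1-\delta)Q_j+\delta Q_{j+1}\big).
\end{equation}
\end{theorem}

Formula \eqref{main3} reduces to \eqref{main2} when $\dim E^s=1$. By \eqref{traces}, the vanishing of the trace of the limit of $L$ is exactly \eqref{KY}. The Kaplan--Yorke conjecture \cite{FKYY} asserts that the hypothesis on the dimension holds for typical systems. Section~\ref{sensor} shows that it cannot be omitted.

\subsection{Reduction to a local Fisher matrix}

Both proofs begin by replacing $p$ with a Gaussian smoothing of $\mu$. Weak convergence is not enough for this, since the two must agree at the scale $\sqrt\e$. The required estimate is proved in Appendix~\ref{appC}.

\begin{lemma}\label{lem2}
Under \emph{(A)} and \emph{(H)}, $\lim_{T\to\infty}\limsup_{\e\to0}\|p-\mu*\Xi_T\|_1=0$.
\end{lemma}

For $y\in\Lambda$ and any $\e>0$, let $\mu_{y,\e}$ be the image of $\mu$ under the magnification $y'\mapsto z=(y'-y)/\sqrt\e$. For a positive definite matrix $A$, define the \emph{local Fisher matrix}
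\begin{equation}\label{defK}
K_\e(y,A)=\int\hat s(\xi)\hat s(\xi)^\top g_A(\xi)\,d\xi,\qquad
\hat s(\xi)=-\frac{\int A^{-1}(\xi-z)\,g_A(\xi-z)\,\mu_{y,\e}(dz)}{\int g_A(\xi-z)\,\mu_{y,\e}(dz)} .
\end{equation}
It obeys the exact scaling relation
\begin{equation}\label{scaling}
K_\e(y,aA)=a^{-1}K_{a\e}(y,A),\qquad a>0 .
\end{equation}
Its other properties are derived in Appendix~\ref{appD}.

\begin{lemma}\label{lem3}
Assume \emph{(A)} and \emph{(H)}. There are $\alpha>0$ and sets $\Lambda_\e\subset\Lambda$ with $\mu(\Lambda\setminus\Lambda_\e)=O(\e^{N/2})$ such that the following hold, uniformly for $t$ in a bounded interval and $A,A'$ in a compact set of positive definite matrices.
\begin{enumerate}
\item[(a)] For each $m\ge0$, $\sup_A|\partial_A^mK_\e(\cdot,A)|$ is bounded in $L^2(\mu)$, uniformly in $\e$.
\item[(b)] Let the function $w>0$ and the field $\Xi>0$ be Lipschitz on $\Lambda$, and let $W$ be a bounded Lipschitz matrix function on $\R^N$. Then
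\[
\int W\,\Fi[(w\mu)*\Xi]\,dx=\mu\big(wWK_\e(\cdot,\Xi)\big)+o(1).
\]
\item[(c)] For $y\in\Lambda_\e$ and $M=M_t(y)$, we have $K_\e(y,A)=M^\top K_\e(\phi_ty,MAM^\top)M+O(\e^\alpha)$.
\item[(d)] Let $\dim E^s=1$, $y\in\Lambda_\e$, and let $n$ be a unit normal to $E^{cu}(y)$. If $n^\top An=n^\top A'n$, then $K_\e(y,A)=\big(\tr K_\e(y,A')\big)\,nn^\top+O(\e^\alpha)$.
\end{enumerate}
\end{lemma}

Since $\Xi_T\ge\Xi_1$ for $T\ge1$, the mixtures $\mu*\Xi_T$ are regular uniformly in $T$. Lemmas~\ref{lem1}(b), \ref{lem2} and \ref{lem3}(b) therefore give
\begin{equation}\label{reduce}
\lim_{T\to\infty}\limsup_{\e\to0}\big|\langle Wss^\top\rangle-\mu\big(WK_\e(\cdot,\Xi_T)\big)\big|=0 .
\end{equation}
We use this with $W=D$ and with $W=I$.

\subsection{One contracting direction}

The idea is that lowering the noise has the same effect on the local Fisher matrix as following the flow, provided that time is measured by the transverse contraction. Ergodic properties of that flow then separate the fine structure from the position on the attractor.

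\begin{proof}[Proof of Theorem~\ref{th2}]
Let $n(y)$ be a unit normal to $E^{cu}(y)$; its sign plays no role. Put $a=n^\top(\nabla F)n$. Invariance of $E^{cu}$ gives
\begin{equation}\label{normal}
M_t(y)^\top n(\phi_ty)=\pm b_t(y)\,n(y),\qquad b_t(y)=\exp\int_0^ta(\phi_uy)\,du ,
\end{equation}
and $b_t\le Ce^{-ct}$ for $t\ge0$. Hence
\[
v_T=n^\top\Xi_Tn=2\int_0^T\big(b_t^2\,n^\top Dn\big)\circ\phi_{-t}\,dt
\]
converges uniformly to a positive function $v$. This function is H\"older continuous, because the integrand decays exponentially and its H\"older norm grows at most exponentially. By \eqref{Qk}, $Q=Q_{N-1}=nn^\top/v$ almost everywhere.

Along the flow, $\dot v=2av+2n^\top Dn$. With $\theta=n^\top Dn/v>0$, this reads
\begin{equation}\label{clock}
b_t(y)^2v(y)=e^{-2\tau}v(\phi_ty),\qquad \tau=\int_0^t\theta(\phi_uy)\,du .
\end{equation}
Let $\psi_\tau$ be the flow $\phi_t$ reparametrized by $\tau$. We have $\mu(\theta)=-\mu(a)=|\lambda_N|$, so $\psi$ preserves the ergodic probability measure $\tilde\mu=\theta\mu/|\lambda_N|$. By \eqref{clock}, the $\psi$-period of a periodic orbit $\gamma$ is $-\ln|m_\gamma|$.

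Define $G_r(y)=v(y)\tr K_\e(y,v(y)I)$, where $\e=e^{-2r}$. These functions are bounded in $L^2(\mu)$ by Lemma~\ref{lem3}(a). Let $0\le\tau\le1$, and suppose that both $y$ and $y'=\psi_\tau y=\phi_ty$ lie in $\Lambda_\e$. By \eqref{normal} and \eqref{clock}, the matrix $v(y)M_tM_t^\top$ has normal variance $e^{-2\tau}v(y')$ at $y'$. Parts (c) and (d) of Lemma~\ref{lem3}, followed by \eqref{scaling}, give
\[
G_r(y)=v(y)\,b_t(y)^2\,\tr K_\e\big(y',e^{-2\tau}v(y')I\big)+O(\e^\alpha)=G_{r+\tau}(y')+O(\e^\alpha).
\]
The remaining points $y$ have measure $O(\e^{N/2})$, and their contribution is controlled by the $L^2$ bound. Therefore
\[
\|G_{r+\tau}\circ\psi_{r+\tau}-G_r\circ\psi_r\|_{L^1(\tilde\mu)}\le Ce^{-cr},\qquad 0\le\tau\le1 .
\]
It follows that $G_r\circ\psi_r$ converges in $L^1(\tilde\mu)$ to a function $G$.

For fixed $T$, Lemma~\ref{lem3}(d) allows us to replace $K_\e(\cdot,\Xi_T)$ in \eqref{reduce} by $\tr K_\e(\cdot,v_TI)\,nn^\top$. By Lemma~\ref{lem3}(a), replacing $v_T$ by $v$ costs at most $C\|v_T-v\|_\infty$, with $C$ independent of $T$. Letting $T\to\infty$, we obtain
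\begin{equation}\label{corr}
\langle Wss^\top\rangle=\mu\big(WQ\;G\circ\psi_{-r}\big)+o(1)\qquad(r\to\infty).
\end{equation}

The mean of $G$ is fixed by $\tr L=0$. Take $W=D$ and the trace in \eqref{corr}. By \eqref{LF}, the left-hand side tends to $-\sum_i\lambda_i=|\lambda_N|-h$. Since $\tr DQ=\theta$, the main term on the right equals $|\lambda_N|\tilde\mu(G)$. Hence $\tilde\mu(G)=1-\delta$. The mean ergodic theorem now shows that the logarithmic means of \eqref{corr} converge to $(1-\delta)\mu(WQ)$. Together with \eqref{LF}, this proves the first assertion.

If $\psi$ is mixing, \eqref{corr} converges without averaging. By \cite{BR}, $(\phi,\mu)$ is isomorphic, through a bounded-to-one coding, to a suspension with H\"older roof over a Gibbs measure on a mixing subshift of finite type. Since $\theta$ is H\"older, the same is true of $(\psi,\tilde\mu)$. Such a suspension is weakly mixing unless all its periods lie in a lattice \cite{PP}, and weak mixing implies that it is Bernoulli, hence mixing \cite{Ratner}. Each period of $\psi$ is a period of the suspension divided by a bounded integer. The non-lattice hypothesis therefore implies mixing.
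\end{proof}

\subsection{Several contracting directions}

The local Fisher matrix now has several unknown components, and the single relation $\tr L=0$ cannot fix them. We use instead the corresponding relation for every smoothing of $\mu$, and then choose a smoothing adapted to the Lyapunov directions.

\begin{proof}[Proof of Theorem~\ref{th3}]
\emph{Step 1: passage to a limit.} Choose a Sobolev index $m$ so large that $H^m$ functions of $A$ are continuous. By Lemma~\ref{lem3}(a), every sequence $R\to\infty$ has a subsequence along which the logarithmic means of $K_\e$ converge weakly in $L^2(\mu;H^m(\mathcal A))$, for every smooth, relatively compact domain $\mathcal A$ of positive definite matrices. The limit $K(y,A)$ is continuous in $A$. Evaluation at a measurable field $\Xi(y)$ with values in $\mathcal A$ is a bounded linear map into $L^2(\mu)$, so it commutes with the limit.

For almost every $y$, all $a>0$ and all $A\le A'$, we claim that
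\begin{gather}
0\le K(y,A')\le K(y,A)\le A^{-1},\qquad K(y,aA)=a^{-1}K(y,A),\label{mono1}\\
A-AK(y,A)A\le A'-A'K(y,A')A' .\label{mono2}
\end{gather}
Homogeneity follows from \eqref{scaling}, because a shift of $r$ does not affect the limit of the logarithmic means. For the inequalities, let $w>0$ be smooth with $\mu(w)=1$. Let $Y$ have law $w\mu$, and put $X=Y+\sqrt\e\,\xi$, where $\xi$ is independent of $Y$ with density $g_A$. The scaled Fisher matrix $I_A=\int\Fi[(w\mu)*A]\,dx$ of $X$ is at most $A^{-1}$, and it decreases when independent noise is added to $X$. The scaled score of $X$ is $-A^{-1}\mathbb E[\xi|X]$, so
\[
A-AI_AA=\e^{-1}\,\mathbb E\,\mathrm{Cov}(Y|X).
\]
This matrix increases when independent noise is added. By Lemma~\ref{lem3}(b), the inequalities in \eqref{mono1} and \eqref{mono2} thus hold after integration against every such $w$. They then hold almost everywhere, first for countably many $A,A'$ and then for all of them by continuity.

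Any two positive definite matrices are bounded by multiples of each other. Thus \eqref{mono1} and \eqref{mono2} show that
\begin{equation}\label{indep}
\ker K(y,A)\ \text{ and }\ \operatorname{range}\big(A-AK(y,A)A\big)\ \text{ do not depend on }A .
\end{equation}

\emph{Step 2: the dimension.} De Bruijn's identity \cite{CT} says that the $r$-derivative of the Shannon entropy of $X$ is $-\tr AI_A$. This entropy equals $H_r(w\mu)-Nr+O(1)$. Indeed, if $[Y]$ is the grid cube containing $Y$, the mutual information satisfies
\[
I(Y;X)=H([Y])-H([Y]\,|\,X)+I(Y;X\,|\,[Y]),
\]
and the last two terms are bounded because the cube size and the noise are both of order $\sqrt\e$. Consequently, along the subsequence,
\[
\mu\big(w\tr AK(\cdot,A)\big)=N-\lim H_R(w\mu)/R .
\]
The right-hand side does not involve $A$, so $\tr AK(y,A)$ is independent of $A$. By Lemma~\ref{lem3}(c) it is invariant under the flow, and hence constant by ergodicity. Taking $w=1$ and using the hypothesis on the dimension, we find that
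\begin{equation}\label{defP}
P(y,A)=I-AK(y,A)\qquad\text{satisfies}\qquad\tr P=j+\delta .
\end{equation}
By \eqref{mono1}, $P$ is self-adjoint in the scalar product defined by $A^{-1}$, with spectrum in $[0,1]$.

\emph{Step 3: the balance identity.} Let $\Xi$ be a measurable field of positive definite matrices that is continuously differentiable along almost every orbit, with derivative $\dot\Xi$. Put
\begin{equation}
S[\Xi]=\tfrac12\big((\nabla F)\Xi+\Xi(\nabla F)^\top-\dot\Xi\big),\qquad B=S[\Xi]\,\Xi^{-1}.
\end{equation}
In the scalar product $(e,e')=e^\top\Xi^{-1}e'$, the operator $B$ is self-adjoint, and $\frac{d}{dt}(e,e')=2(e,Be')$ for vectors carried by the linearized flow. In Appendix~\ref{appE} we prove that
\begin{equation}\label{balance}
\mu\big(\tr S[\Xi]K(\cdot,\Xi)\big)=\sum_i\lambda_i\qquad\text{whenever}\quad -C\Xi\le S[\Xi]\le C\Xi .
\end{equation}

Choose for $\Xi^{-1}$ a Lyapunov scalar product \cite{BP}. Distinct Oseledets spaces are declared orthogonal, and on the space with exponent $\lambda$,
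\[
(e,e)=\int_{-\infty}^\infty \exp(-2\lambda t-2\eta|t|)\,|M_te|^2\,dt .
\]
Here $\eta>0$ is less than a third of the smallest gap between distinct exponents. Then $B$ preserves each Oseledets space, and its spectrum there lies in $[\lambda-\eta,\lambda+\eta]$. In particular \eqref{balance} applies. The trace of $B$ on this space is the rate of volume growth. Its mean is $\lambda$ times the multiplicity, since a measurable change of scalar product does not change the long-time growth rate in probability. Hence $\mu(\tr B)=\sum_i\lambda_i$, and \eqref{balance} becomes
\begin{equation}\label{BP0}
\mu(\tr BP)=0,\qquad P=P(y,\Xi(y)).
\end{equation}

\emph{Step 4: the case of equality.} Let $b(y)$ be the eigenvalue of $B$ on the Oseledets line of $\lambda_{j+1}$, and let $V'$ be the sum of the Oseledets spaces with smaller exponents. Write $\tr_V$ for the trace of the diagonal block belonging to $V$. From \eqref{defP},
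\[
\tr BP=\big[\tr_{V_j}B+\delta b\big]-\tr_{V_j}\big[(B-b)(I-P)\big]-\tr_{V'}\big[(b-B)P\big].
\]
The left-hand side has mean zero by \eqref{BP0}, and the first bracket has mean zero by \eqref{KY}. The other two traces are non-negative, because $0\le P\le I$, while $B-b$ is positive definite on $V_j$ and negative definite on $V'$. Both must vanish almost everywhere. It follows that $P=I$ on $V_j$ and $P=0$ on $V'$, so that the range of $P$ lies in $V_{j+1}$.

By \eqref{indep}, for \emph{every} $A$ the operator $P(y,A)$ is the identity on $V_j$ and has its range in $V_{j+1}$. It is self-adjoint with trace $j+\delta$, and $V_j$ has codimension one in $V_{j+1}$. Therefore
\[
P(y,A)=(1-\delta)\Pi_j+\delta\Pi_{j+1},
\]
where $\Pi_k$ is the projection onto $V_k$ that is orthogonal for $A^{-1}$. For $A=\Xi_T(y)$ we have $A^{-1}(I-\Pi_k)=Q_{k,T}$, and so
\[
K(\cdot,\Xi_T)=(1-\delta)Q_{j,T}+\delta Q_{j+1,T}.
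\]
This does not depend on the subsequence. We insert it into the logarithmic mean of \eqref{reduce} and let $T\to\infty$, using $0\le Q_{k,T}\le\Xi_1^{-1}$. Together with \eqref{LF}, this gives \eqref{main3}.
\end{proof}

\section{Examples}

\subsection{Oscillator between two heat baths}

Let $F=(a-|x|^2)x+\omega(-x_2,x_1)$ and $D=\mathrm{diag}(1+\beta,1-\beta)$, with $\omega\ne0$ and $0<|\beta|<1$. For $a\le0$, the measure $\mu$ sits at the origin. For $a>0$ the origin is a repeller and receives no mass \cite{FW}, so $\mu$ is uniform on the circle $|x|^2=a$. In both cases $h=0$, and Theorem~\ref{th1} gives the limit.

At the origin, $Q$ is the inverse stationary covariance of the linearized equation if $a<0$, and $Q=0$ if $a=0$. On the circle, $Q=nn^\top/v$ with $n=(\cos\vartheta,\sin\vartheta)$, where $v$ is the periodic solution of $\omega\,\partial_\vartheta v=-4av+2(1+\beta\cos2\vartheta)$:
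\[
v=\frac1{2a}+\beta\operatorname{Re}\frac{e^{2i\vartheta}}{2a+i\omega}.
\]
There $\Llin_{11}=a-(1+\beta)\mu(v^{-1}\cos^2\vartheta)$. Evaluating both cases gives
\begin{equation}
\lim_{\e\to0}l^1=
\begin{cases}
\dfrac{a\beta\omega^2}{\omega^2+(1-\beta^2)a^2}, & a\le0,\\[3ex]
\dfrac a\beta\left[(1-\beta^2)\sqrt{\dfrac{\omega^2+4a^2}{\omega^2+4(1-\beta^2)a^2}}-1\right], & a>0 .
\end{cases}
\end{equation}
Near the Hopf point this behaves as $-\beta|a|$. It has a corner, as was found perturbatively for the Brusselator in \cite{MS}. The expression above is exact at any distance from the bifurcation.

\subsection{Sensor of a chaotic signal}\label{sensor}

Let $(x_1,x_2,x_3)$ obey a Langevin equation satisfying (A) and (H), with exponents $h$, $0$ and $-\Gamma$. Add a sensor with independent noise,
\begin{equation}
dx_4=\big[-\kappa x_4+f(x_1,x_2,x_3)\big]dt+\sqrt{2\e}\,d\mathcal W_4,\qquad 0<\kappa<\Gamma,
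\end{equation}
where $f$ is smooth and compactly supported. The joint attractor is a graph over the attractor of the signal. The joint system satisfies (A) and (H), with exponents $h>0>-\kappa>-\Gamma$. At every noise strength, $l^4=\kappa-\langle s_4^2\rangle\le\kappa$.

The $x_4$ axis lies in $V_3$, so $L^{(3)}_{44}=L^{(4)}_{44}=\kappa$. Also $L^{(2)}=\Llin$. Since $Q\ge Q_3$ and $\mu(\tr D(Q-Q_3))=\kappa$ by \eqref{traces}, we have $\Llin_{44}\ge0$.

Now assume that the information dimension of the joint measure has the Kaplan--Yorke value. This is the behavior reported for filtered chaotic signals in \cite{Badii}; we do not verify it for a particular $f$. Theorem~\ref{th3} then gives, in the logarithmic mean,
\begin{equation}\label{sens}
l^4\to\begin{cases}\kappa,&\kappa\le h,\\ h+(1-h/\kappa)\Llin_{44},&h<\kappa<\Gamma .\end{cases}
\end{equation}
Under this assumption the limiting rate is at least $\min(\kappa,h)$, however weak the coupling is. A sensor whose relaxation rate is below the entropy rate of the signal attains its largest possible learning rate.

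For $f=0$ the sensor is independent of the signal and $l^4=0$, so \eqref{sens} fails. All the other hypotheses of Theorem~\ref{th3} hold in this case. The hypothesis on the dimension therefore cannot be dropped.

\section{Conclusion}

For smooth confining forces and non-degenerate noise, the linear-noise approximation gives the deterministic limit of the learning rate matrix precisely when there is no positive Lyapunov exponent. Otherwise it misses a total information flow equal to the sum of the positive exponents. Under the hypotheses of Theorems~\ref{th2} and \ref{th3}, we computed the full limit from the linearized dynamics, the noise matrix and the dimension of the attractor. The same theorems give the leading order of the Fisher matrix that enters the trade-off relation of \cite{MSD}.

Three questions remain open. Theorem~\ref{th1} covers attractors that are not uniformly hyperbolic, such as the Lorenz attractor, but we have not proved \eqref{main2} for them. With several contracting directions we have obtained only the logarithmic mean. Finally, in the lattice case of Theorem~\ref{th2}, equation \eqref{corr} leaves room for persistent oscillations in $\ln\e$. Such oscillations occur for the smoothed Cantor measure \cite{WV}, but we have not shown that they occur in $L$.

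\appendix

\section{Proof of Lemma~\ref{lem1}}\label{appA}

(a) For fixed $\e$, apply the Harnack inequality and the interior Schauder estimates \cite{GT} to the stationary Fokker--Planck equation on balls of radius $(1+|x|)^{-m}$, with $m$ large. They show that each derivative of $\ln p$ grows at most polynomially. As $p$ has all moments, the integrals below are finite, and the integrations by parts here and in \eqref{LF} are justified.

Put $u=\nabla\ln p$ and $b=F-\e\nabla\cdot D$. The stationary equation reads
\[
\e\,[\nabla\cdot(Du)+u\cdot Du]=b\cdot u+\nabla\cdot b .
\]
Apply $\partial_k$, multiply by $pu_k$, sum over $k$ and integrate by parts. Using $\nabla u_k=\partial_ku$ and $\langle\nu\cdot\nabla|u|^2\rangle=0$, we obtain
\[
\e\sum_k\langle\partial_ku\cdot D\,\partial_ku\rangle=-\Big\langle u\cdot(\nabla b)u+u\cdot\nabla(\nabla\cdot b)+\e\sum_k\partial_ku\cdot(\partial_kD)u\Big\rangle .
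\]
Let $\Theta=\e\nabla u$ and $w=(1+|x|^2)^m$, with $m$ large. Multiplying by $\e$ and using Young's inequality gives $\langle|\Theta|^2\rangle\le C(1+\langle w|s|^2\rangle)$. On the other hand, $\e\nabla^2p=(\Theta+ss^\top)p$, so
\[
\langle w|s|^2\rangle=\e\langle\tr\nabla^2w\rangle-\langle w\tr\Theta\rangle\le C\big(1+\langle|\Theta|^2\rangle^{1/2}\big).
\]
Hence $\langle|\Theta|^2\rangle\le C$. One more integration by parts gives $\langle|s|^4\rangle=-\langle|s|^2\tr\Theta+2s^\top\Theta s\rangle$, and so $\langle|s|^4\rangle\le C$. These bounds imply \eqref{regular} for $p$. Both expressions in \eqref{regular} are convex and homogeneous of degree one in $\rho$. For a single Gaussian $g_{\e A}$ they are bounded in terms of $|A^{-1}|$. This proves the statement on mixtures.

(b) Put $\eta=\|\rho-\rho'\|_1$. We may assume $0<\eta\le1$. The inequality $\|\nabla f\|_1^2\le C\|f\|_1\|\nabla^2f\|_1$ gives $\sqrt\e\,\|\nabla(\rho-\rho')\|_1\le C\eta^{1/2}$. For $R\ge1$, let $\Psi(e)$ be $ee^\top$ multiplied by a smooth cutoff that equals one for $|e|\le R$ and zero for $|e|\ge2R$. The map $(a,e)\mapsto a\Psi(e/a)$ on $a>0$ has Lipschitz constant at most $CR^2$. By \eqref{regular}, replacing $\Fi[\rho]$ by $\rho\,\Psi(\sqrt\e\,\nabla\rho/\rho)$ costs at most $CR^{-2}$ in $L^1$, and likewise for $\rho'$. Thus $\|\Fi[\rho]-\Fi[\rho']\|_1\le C(R^2\eta^{1/2}+R^{-2})$. Take $R=\eta^{-1/8}$.

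(c) Start \eqref{sde} in the steady state. Uniformly for $x_0$ in a compact set, the first-order expansion in the noise \cite{FW} gives $x_T=\phi_T(x_0)+\sqrt\e\,\xi+o(\sqrt\e)$ in probability. Given $x_0$, the vector $\xi$ is centered Gaussian with covariance $\Xi_T(\phi_Tx_0)$. Hence the $L^1$ distance in (c) tends to zero after both densities are convolved with $g_{\eta^2\e I}$, for any fixed $\eta>0$. A regular density satisfies $\sqrt\e\,\|\nabla\rho\|_1\le C$, so this convolution changes it by at most $C\eta$ in $L^1$. Let $\eta\to0$. \qed

\section{Derivation of \eqref{traces}}\label{appB}

We have $\Xi_t(\phi_tx)=M_t\big[2\int_0^tM_u^{-1}D(\phi_ux)M_u^{-\top}du\big]M_t^\top$, with all Jacobians evaluated at $x$. Differentiating the logarithm of the determinant and averaging over $\mu$ gives
\begin{equation}\label{logdet}
\lim_{T\to\infty}\frac{\mu(\ln\det\Xi_T)}{2T}=\mu\Big(\sum_i\lambda_i\Big)+\mu(\tr DQ).
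\end{equation}
At a Lyapunov regular point $x$, take a basis $e_i$ of Oseledets vectors. The matrix with columns $e^{\lambda_it}M_{-t}(x)e_i$ and its inverse both have norm $e^{o(t)}$. In this basis, the integrand of
\[
\Xi_T(x)=2\int_0^TM_{-t}(x)^{-1}D(\phi_{-t}x)M_{-t}(x)^{-\top}dt
\]
therefore lies between $C_\eta^{-1}e^{-\eta t}\mathrm{diag}(e^{2\lambda_it})$ and $C_\eta e^{\eta t}\mathrm{diag}(e^{2\lambda_it})$, for every $\eta>0$. Hence $(2T)^{-1}\ln\det\Xi_T(x)\to\sum_i\max(\lambda_i,0)$. By bounded convergence, the left-hand side of \eqref{logdet} is $h$. Since $\mu(\nabla\cdot F)=\mu(\sum_i\lambda_i)$, this proves $\tr\Llin=-h$.

For $L^{(k)}$, repeat the computation on the quotient spaces $\R^N/V_k$. Their exponents are $\lambda_{k+1},\dots,\lambda_N$, and the inverse of the projected covariance is $Q_{k,T}$. All these exponents are negative, so the analogue of \eqref{logdet} reads $0=\sum_{i>k}\lambda_i+\mu(\tr DQ_k)$. \qed

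\section{Proof of Lemma~\ref{lem2}}\label{appC}

We use measures on unstable discs \cite{PS,Dol} and test functions that are regular only along stable leaves \cite{BKL}. Choose a large time $t_0$ and put $\varphi=\phi_{t_0}$. Then choose small open neighborhoods $U_0\Subset U$ of $\Lambda$, each of which contains the images of its closure under $\phi_t$ for $t>0$. We can arrange that $U$ is foliated by strong stable leaves, which $\varphi$ contracts by a factor of at least $2$. We can also arrange that $\varphi$ maps a narrow cone field around $E^u$ strictly into itself and expands its vectors by a large factor.

For a signed measure $\rho$ on $U$ and $a>0$, let $\|\rho\|_{(a)}$ be the supremum of $\rho(f)$ over continuous $f$ with $|f|\le1$ that are $a^{-1}$-Lipschitz along curves in the stable leaves. Then
\begin{equation}\label{contract}
\|\varphi_*\rho\|_{(a)}\le\|\rho\|_{(2a)} .
\end{equation}

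\emph{Random maps.} Cut off the coefficients of \eqref{sde} outside a neighborhood of $\overline U$, and let $\Phi_t$ be the resulting stochastic flow. The standard moment estimates for the flow and its derivatives \cite{Kunita} give
\[
\mathbb E\sup_{t\le t_0}\|\Phi_t-\phi_t\|_{C^2(U)}^m\le C_m\e^{m/2}\qquad(m\ge1).
\]
The event $\mathcal G$ that the supremum of these norms is at most $\e^{1/3}$ has probability $1-O(\e)$. On $\mathcal G$, trajectories starting in $U_0$ stay in $U$, and $\Phi=\Phi_{t_0}$ maps $U_0$ into itself.

Let $\chi$ be a smooth cutoff supported in $U_0$ and equal to one near $\Lambda$. Put $\rho_0=\chi p$, $\rho_{k+1}=\mathbb E[\Phi_*\rho_k\,|\,\mathcal G]$ and $n=\lceil\ln^2\e\rceil$. Stationarity of $p$ gives
\begin{equation}\label{rhok}
\|\rho_k-p\|_1\le\|\rho_0-p\|_1+Ck\e=o(1),\qquad k\le2n .
\end{equation}

\emph{Regularity along unstable discs.} A \emph{disc} is a $C^2$ submanifold of dimension $\dim E^u$ that is tangent to the cones, has second fundamental form bounded by $C_0$, and is a graph over the ball of radius $r_0$ in the tangent space at its center. Consider mixtures of measures $g\,d\mathrm{vol}$ on discs, where $g\ge0$ is $C^1$ and supported over the ball of radius $r_0/2$. The \emph{variation} of such a representation is the integral of $\|\nabla g\|_{L^1}$ over the mixture.

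For $C_0$ large and $r_0$ small, every map that is $C^2$-close to $\varphi$ preserves the cone and curvature conditions. Indeed, it multiplies the second fundamental form by at most the norm of the induced map on the normal space, divided by the square of the expansion, and adds a bounded term. The norm on the normal space is bounded independently of $t_0$, so this factor is less than $1/2$. By expansion, each point in the image of the support of $g$ is the center of a disc contained in the image of the original disc. We split the image measure among such discs by a partition of unity with bounded gradients and bounded overlap. The logarithm of the Jacobian along a disc has bounded gradient. Hence the new variation is at most half the old one, plus $C$ times the mass.

Slicing $\rho_0$ locally by parallel planes represents it with variation at most $C(1+\|\nabla p\|_1)\le C\e^{-1/2}$. Therefore $\rho_k$ has a representation with variation at most $C$ for all $k\ge n$.

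\emph{Comparison along stable leaves.} Fix a small $\tau>0$ and a smooth probability density $\beta$ with compact support in $(0,\tau)$. Write $\bar\rho=\int\beta(t)\,\phi_{t*}\rho\,dt$. By the stationary equation and Lemma~\ref{lem1}(a), $\|\nabla\cdot(Fp)\|_1\le C$, so
\begin{equation}\label{bar}
\|\bar p-p\|_1\le C\tau .
\end{equation}
This averaging turns a measure on a disc into a measure $\iota_*(w\,dz)$. Here $\iota$ is a uniformly $C^2$ embedding of a fixed domain of dimension $\dim E^{cu}$, uniformly transverse to the stable leaves, and $w$ is supported in a fixed compact part of the domain.

Let $\iota$ and $\iota'$ be two such embeddings at a small $C^1$ distance $\eta$. Sliding along stable leaves defines a map $\zeta$ of the parameters such that $\iota(z)$ and $\iota'(\zeta z)$ are joined by a stable curve of length $O(\eta)$, and $|\zeta z-z|=O(\eta)$. By absolute continuity of the stable foliation \cite{PuS,BP}, $\zeta$ has a Jacobian. It is the infinite product of the ratios of the Jacobians of $\varphi$ along the forward images of the two submanifolds. The logarithm of the $k$th factor is $O(\min(C^k\eta,e^{-ck}))$, so the Jacobian is $1+O(\eta^\alpha)$ for some $0<\alpha\le1$. Mollifying $w$ at the scale $\eta$ shows that $\|w\circ\zeta-w\|_1\le C\eta\|\nabla w\|_1$. A change of variables now gives
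\begin{equation}\label{hol}
\|\iota_*(w\,dz)-\iota'_*(w\,dz)\|_{(a)}\le C_\tau\big(\eta/a+\eta^\alpha\big)\|w\|_{W^{1,1}} .
\end{equation}

Apply \eqref{hol} to the time averages of the images of each disc under $\Phi$ and under $\varphi$, and then take the expectation. For $k\ge n$ we get
\[
\|\bar\rho_{k+1}-\varphi_*\bar\rho_k\|_{(a)}\le C_\tau\big(\sqrt\e/a+\e^{\alpha/2}\big).
\]
We sum over $n\le k<2n$ with the help of \eqref{contract}, and use $\varphi_*\mu=\mu$. For $m\ge1$ and small $\e$ we have $2^nm\sqrt\e\ge1$, and hence
\begin{equation}\label{tele}
\|\bar\rho_{2n}-\mu\|_{(m\sqrt\e)}\le C_\tau\big(2/m+n\e^{\alpha/2}\big)+\|\bar\rho_n-\mu\|_{(1)} .
\end{equation}

The last term tends to zero. Indeed, by \eqref{hol} and the theorems of Arzel\`a--Ascoli and Rellich, the measures $\iota_*(w\,dz)$ with $\|w\|_{W^{1,1}}\le1$ form a totally bounded set for $\|\cdot\|_{(1)}$. So do their mixtures of bounded total weight, which include the measures $\bar\rho_n$. These converge weakly to $\mu$ by \eqref{rhok} and (H). Since the test functions are continuous, every Cauchy subsequence converges to $\mu$ in $\|\cdot\|_{(1)}$.

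Combining \eqref{rhok}, \eqref{bar} and \eqref{tele}, and finally letting $\tau\to0$, we obtain
\begin{equation}\label{scale}
\lim_{m\to\infty}\limsup_{\e\to0}\|\chi p-\mu\|_{(m\sqrt\e)}=0 .
\end{equation}

\emph{Smoothing.} Let $|f|\le1$ be measurable, and put $\tilde f(y)=\int f(x)g_{\e\Xi_T(y)}(x-y)\,dx$ for $y\in\phi_T(U)$. Since $\Xi_T\ge\Xi_1$, we have $|\nabla\tilde f|\le C\e^{-1/2}+C_T$, with $C$ independent of $T\ge1$. For small $\e$, the Lipschitz constant of $\tilde f\circ\phi_T$ along stable leaves is thus at most $(m_T\sqrt\e)^{-1}$, where $m_T=ce^{cT}$. Therefore
\[
\|(\phi_{T*}(\chi p))*\Xi_T-\mu*\Xi_T\|_1\le\|\chi p-\mu\|_{(m_T\sqrt\e)} .
\]
Lemma~\ref{lem1}(c) and \eqref{scale} complete the proof. \qed

\section{Proof of Lemma~\ref{lem3}}\label{appD}

(a) Each $A$-derivative of $K_\e$ is the integral, against $g_A(\xi)$, of a polynomial in $\xi$ and in finitely many moments of $\xi-z$ under the normalized weight in \eqref{defK}. Draw $y$ from $\mu$ and $\xi$ from $g_A$. These moments are then conditional expectations of monomials in $\xi$, given $y+\sqrt\e\,\xi$. By Jensen's inequality, all their $L^q$ norms are bounded by Gaussian moments. Hence each derivative is bounded in $L^2(\mu)$, locally uniformly in $A$. The Sobolev embedding in the variable $A$ gives the bound on the supremum.

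\emph{Truncation.} Let $\Lambda_\e$ be the set of $y\in\Lambda$ with $\mu_{y,\e}(|z|\le1)\ge\e^N$. Cover $\Lambda$ by $O(\e^{-N/2})$ cubes of diameter $\sqrt\e$. A cube that meets $\Lambda\setminus\Lambda_\e$ has mass less than $\e^N$, so $\mu(\Lambda\setminus\Lambda_\e)=O(\e^{N/2})$.

Let $y\in\Lambda_\e$ and $\ell=|\ln\e|$. The denominator in \eqref{defK} is at least $c\exp(-N\ell-C|\xi|^2)$. For a large constant $C_1$, the region $|z|>C_1(|\xi|+\ell)$ therefore contributes to the numerator and to the denominator less than $e^{-\ell^2}$ times the denominator. In particular $|\hat s|\le C(|\xi|+\ell)$. Up to an error $O(e^{-c\ell^2})$ in $K_\e$, we may thus restrict to $|\xi|\le\ell$, and discard any part of the measure outside $|z|\le2C_1\ell$.

On this range $\hat s$ is a weighted average of vectors of size $O(\ell)$. Suppose that we move each point $z$ by $O(\eta)$, multiply its mass by $1+O(\eta)$, and change the covariance attached to it by $O(\eta)$, where $\eta\ell^2\to0$. The weights change by factors $1+O(\eta\ell^2)$. Hence $\hat s$ changes by $O(\eta\ell^3)$, and $K_\e$ by $O(\eta\ell^4)$. In each application below, the modified measure obeys the same truncation bounds, with different constants.

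(b) The left-hand side equals
\[
\int w(y)\,\mu(dy)\int W(y+\sqrt\e\,\xi)\,\tilde s(\xi)\tilde s(\xi)^\top g_{\Xi(y)}(\xi)\,d\xi .
\]
Here $\tilde s$ is given by the formula for $\hat s$, with covariance $\Xi(y+\sqrt\e z)$ and with the extra weight $w(y+\sqrt\e z)/w(y)$. For $y\in\Lambda_\e$, this is a modification with $\eta=O(\sqrt\e\,\ell)$. The other points contribute $o(1)$, by the bounds on the fourth moments of $\hat s$ and $\tilde s$.

(c) Since $\mu$ is invariant, $\mu_{\phi_ty,\e}$ is the image of $\mu_{y,\e}$ under a uniformly bi-Lipschitz map $z\mapsto Mz+O(\sqrt\e\,|z|^2)$. For the linear map $M$ the asserted identity is exact. The remainder is a modification with $\eta=O(\sqrt\e\,\ell^2)$.

(d) Decompose $\mu$ near $y$ along the leaves tangent to $E^{cu}$. Keep the magnified leaves that meet $|z|\le2C_1\ell$, and on each keep the part lying over the ball of that radius in $E^{cu}(y)$. Let $\alpha_0$ be a common H\"older exponent of $E^{cu}$ and of the logarithms of the conditional densities. Each piece is a graph of slope $O((\sqrt\e\,\ell)^{\alpha_0})$, and its density is constant up to a factor $1+O((\sqrt\e\,\ell)^{\alpha_0})$.

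Replace each piece by a flat piece parallel to $E^{cu}(y)$, with constant density. This is a modification with $\eta=O(\e^{\alpha_0/2}\ell^2)$. Extending the flat pieces to whole hyperplanes adds only a negligible Gaussian tail. The resulting measure can be chosen the same for $A$ and $A'$, and it is invariant under translations along $E^{cu}(y)$. For such a measure, $\hat s$ is parallel to $n$ and depends only on $n\cdot\xi$ and $n^\top An$. Its local Fisher matrix is therefore $nn^\top$ times a function of $n^\top An$, which proves (d). \qed

\section{Derivation of \eqref{balance}}\label{appE}

\emph{Smooth fields.} Let $\Xi$ be smooth near $\Lambda$. Only a neighborhood of $\Lambda$ matters here, so we may take $F$ and $\Xi$ to be bounded on $\R^N$ together with their derivatives. Put $k(x,y)=g_{\e\Xi(y)}(x-y)$ and $q=\mu*\Xi$. Invariance of $\mu$ gives $\int F(y)\cdot\nabla_yk\,\mu(dy)=0$. This says that the current
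\[
J(x)=\int\Big[F(y)\,k-\frac\e2\,\dot\Xi(y)\nabla_xk\Big]\mu(dy)
\]
has zero divergence. Hence $\int J\cdot\nabla\ln q\,dx=0$; that is, the learning rate matrix of the auxiliary steady state $(q,J)$ is traceless. Expand the coefficients about $x$ and use $(x-y)k=-\e\Xi(y)\nabla_xk$. This gives
\[
J=Fq+\e\big((\nabla F)\Xi-\tfrac12\dot\Xi\big)\nabla q+O\Big(\int|x-y|^2k\,\mu(dy)\Big).
\]
By the Cauchy--Schwarz inequality and the regularity of $q$, the remainder contributes $O(\sqrt\e)$ to $\int J\cdot\nabla\ln q\,dx$. Thus
\[
\int\tr\big(S[\Xi]\,\Fi[q]\big)\,dx=\int q\,\nabla\cdot F\,dx+O(\sqrt\e).
\]
Lemma~\ref{lem3}(b) and passage to the limit of the logarithmic means give \eqref{balance}.

\emph{Bounded fields.} Suppose that $\Xi$ is measurable and that $\Xi$, $\Xi^{-1}$ and $\dot\Xi$ are bounded. Mollification along the flow approximates $\Xi$ and $\dot\Xi$ in $L^1(\mu)$. For a fixed mollifier, approximate $\Xi$ in $L^1(\mu)$ by smooth fields with the same upper and lower bounds, and mollify those. The results are smooth, and they converge to the mollified field together with their derivatives along the flow. Since $K(y,A)$ is continuous in $A$ and bounded by $A^{-1}$, \eqref{balance} passes to both limits.

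\emph{General fields.} Put $\Xi^{(m)}=\big((\Xi+I/m)^{-1}+I/m\big)^{-1}$. The condition $\pm S[\Xi]\le C\Xi$ says that the $\Xi$-norm of a covector carried by the flow changes at a logarithmic rate of at most $C$. Equivalently, it says the same of the $\Xi^{-1}$-norm of a vector. It is therefore preserved by adding two fields, and also by adding their inverses. After increasing $C$, it holds for all constant multiples of $I$. Hence it holds for every $\Xi^{(m)}$ with the same $C$, and these fields belong to the bounded class just treated. As $m\to\infty$, $\Xi^{(m)}\to\Xi$ and $\dot\Xi^{(m)}\to\dot\Xi$ almost everywhere. By \eqref{mono1}, the integrand in \eqref{balance} is bounded by $CN$ in absolute value. Dominated convergence completes the proof. \qed

\end{document}
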